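# A sharp noise threshold for r-local unlabeled sensing of random bandlimited signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unlabeled sensing asks for a signal given linear measurements whose order has been lost. We determine how much noise can be tolerated when the measurements are $n$ uniform samples of a random low-pass signal with $d$ degrees of freedom, $d/n\to R\in(0,1)$, and the number $m$ of views is fixed. Suppose the samples are permuted inside at least three consecutive blocks of size $r\to\infty$, and the noise level is $\sigma=r^{-\gamma}$. If $m\gamma(1-R)>1$, an initialization by linear prediction, followed by one step of alternating minimization, puts almost all samples in place and matches least squares with known order. The cost is $n\,r^{O(\log r)}$ operations and one Fourier transform. For unrestricted permutations ($r=n$) the same holds up to a cyclic shift and a reversal. If $m\gamma(1-R)<1$, the signal is Gaussian and the permutation is uniform, then asymptotically no estimator places a positive fraction of the samples or improves on the zero estimate. For uniformly random $k$-sparse permutations with $n-k\ge(1+\varepsilon)d$, the recovery guarantee for $r=n$ is attained in polynomial time.

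**Index Terms**—unlabeled sensing, r-local, k-sparse, bandlimited signals, linear prediction, all-or-nothing transition

## I. INTRODUCTION

Least squares estimates $\mathbf X^*\in\mathbb R^{d\times m}$ from noisy values of $\mathbf B\mathbf X^*$, provided each value is attached to the right row of $\mathbf B\in\mathbb R^{n\times d}$. Unlabeled sensing drops this proviso. One observes

$$\mathbf Y=\mathbf P^*\mathbf V,\qquad \mathbf V=\mathbf B\mathbf X^*+\mathbf W, \tag{1}$$

where $\mathbf P^*$ is an unknown permutation matrix and $\mathbf W$ has independent $\mathcal N(0,\sigma^2)$ entries. The permutation is *$r$-local* if it preserves each of $s=n/r$ consecutive blocks of size $r$, and *$k$-sparse* if it moves exactly $k$ rows.

Unnikrishnan, Haghighatshoar and Vetterli [1] introduced the problem, with sampling of bandlimited signals among their motivations. They proved uniqueness for random $\mathbf B$ and left efficient recovery open. Abbasi, Tasissa and Aeron [2], [3] studied the $r$-local model. In [2] they run alternating minimization from the *collapsed* initialization, which sums the measurements in each block. This yields $s$ labeled equations and captures at most a fraction $s/d$ of the energy of an isotropic signal. Their analysis bounds the initial error and gives no recovery guarantee for $s<d$. For the $k$-sparse model they start from the identity, while [4] treats a small fraction of moved rows as outliers.

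For Gaussian $\mathbf B$, one view and $d=o(n)$, almost exact and exact recovery of $\mathbf P^*$ have thresholds at signal-to-noise ratios $n^{2+o(1)}$ and $n^{4+o(1)}$ [5], [6]. An all-or-nothing transition for the signal is proved in [7] for $d=o(\log n/\log\log n)$. Algorithms lag well behind. With few views and unrestricted permutations, the noise-tolerant methods of [8]–[10] take time exponential in $d$. Lattice methods [8], [11] need essentially noiseless data, and [12] gives evidence of hardness for Gaussian $\mathbf B$. Bandlimited signals sampled at unknown locations are treated by search and descent methods in [13], [14].

### A. Contributions

We take $\mathbf B$ to be a partial Fourier matrix, so that $\mathbf B\mathbf X^*$ is a bandlimited signal sampled at $1/R$ times its Nyquist rate. As in Theorem 2 of [2], the matrix is fixed and the signal is random. The parameters $R\in(0,1)$, $m$ and $\gamma>0$ are fixed, and $\sigma=r^{-\gamma}$. We show that the problem has a sharp threshold at

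$$\sigma^{-2}=r^{\,2/(m(1-R))}.$$

1. **Recovery (Theorem 1).** If $m\gamma(1-R)>1$, we recover almost all of any $r$-local permutation with $s\ge3$, and we match the estimator that knows $\mathbf P^*$. Any sampling rate above Nyquist suffices, whereas the collapsed system is determined only when $n\ge rd$. The time is $n^{1+o(1)}$ when $\log r=o(\sqrt{\log n})$. Unrestricted permutations take time $n^{O(\log n)}$ and are recovered up to shift and reversal.
2. **Polynomial time for the $k$-sparse model (Theorem 2).** For a low-pass band and a uniformly random $k$-sparse permutation, it suffices that $(1+\varepsilon)d$ unidentified rows stay in place. The noise condition is that of Theorem 1 with $r=n$. We do not claim it is optimal for this model.
3. **Inachievability (Theorem 3).** If $m\gamma(1-R)<1$, then for a Gaussian signal and a uniform $r$-local permutation, no positive fraction of either can be recovered. Moreover, no well-conditioned matrix with unit rows permits almost exact recovery of $\mathbf P^*$ in this range.

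We know of no earlier subexponential algorithm that tolerates inverse-polynomial noise with one view, $n=O(d)$ and an unrestricted permutation.

The algorithm predicts each sample from its predecessors and looks up the prediction among the rows of $\mathbf Y$. The prediction error $\sigma^{1-R}$ comes from the Szegő–Kolmogorov formula [15]. Predicting a sample and rounding to a discrete set of candidates was used for modulo sampling by Romanov and Ordentlich [16]. The new difficulty is that no correct past is available to start from. Our main step, Lemma 5, shows that every long arrangement of samples that looks bandlimited contains a stretch in the true or reversed order.

### B. Applications

Model (1) describes a sampled waveform sent through a network that reorders samples within frames. It also describes sensors on a regular grid that report values without identifiers. Theorem 1 shows that at high signal-to-noise ratio, slight oversampling can replace sequence numbers. The results are asymptotic, and we have not optimized constants.

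### C. Notation and definitions

Positions $1,\dots,n$ are identified with $\mathbb Z_n$, and $|j|$ is the cyclic distance to $0$. The band $\Omega\subset\mathbb R/2\pi\mathbb Z$ is a symmetric finite union of nondegenerate closed arcs of total length $2\pi R$. Put $K(j)=(2\pi R)^{-1}\int_\Omega e^{i\omega j}d\omega$. We assume throughout that

$$K(1)\ne0,\qquad K(j)\ne K(1)\quad\text{for all }j\ge2. \tag{2}$$

Every low-pass band $[-\pi R,\pi R]$ satisfies (2), since $|\sin jx|<j\sin x$ for $0<x<\pi$ and $j\ge2$.

Let $\Pi$ be the orthogonal projection onto real signals whose discrete Fourier transform is supported in $\Omega$. Its rank is $d=Rn+O(1)$. We let $\mathbf B$ be any $n\times d$ matrix with $\mathbf B\mathbf B^{\mathsf T}=(n/d)\Pi$, such as the scaled real Fourier basis. Then $\mathbf B^\dagger=(d/n)\mathbf B^{\mathsf T}$. The rows $b_t$ are unit vectors with $\langle b_t,b_{t'}\rangle=K_n(t-t')$. Summing geometric series gives $K_n(j)\to K(j)$ and $|K_n(j)|\le C/|j|$. Hence, for large $n$,

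$$|K_n(j)-K(1)|\ge c\qquad\text{whenever }|j|\ge2. \tag{3}$$

The signal is *regular* if the entries of $\mathbf X^*$ are independent with densities at most $C_0$, the centered entries have sub-Gaussian norm at most $C_0$, and the entries of $\mathbf B\,\mathbb E\mathbf X^*$ are bounded by $C_0$. This covers standard Gaussian coefficients, and also any bounded bandlimited signal perturbed by such coefficients.

The rows of $\mathbf B\mathbf X^*$, $\mathbf W$ and $\mathbf V$ are $f_t$, $w_t$ and $v_t$. The oracle estimator is $\mathbf X_{\rm or}=\mathbf B^\dagger\mathbf V$, whose mean squared error is $\sigma^2md^2/n$. The number of misplaced rows is $d_H$. We write $L=\log r$. Constants $c,C>0$ depend only on the fixed parameters, and $r$ is always sufficiently large.

## II. ALGORITHM

We build an estimate $\widehat{\mathbf Y}$ of $\mathbf V$ and apply one round of the updates of [2]:

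$$\widehat{\mathbf P}=\operatorname*{argmin}_{\mathbf P\ r\text{-local}}\|\mathbf Y-\mathbf P\widehat{\mathbf Y}\|_F,\qquad \widehat{\mathbf X}=\mathbf B^\dagger\widehat{\mathbf P}^{\mathsf T}\mathbf Y. \tag{4}$$

Sections II and III assume $m\gamma(1-R)>1$.

### A. Filters and tracking

Choose $\delta>0$ with $c_0=m\gamma(1-R-2\delta)-1>0$, and set

$$\tau=\sigma^{1-R-2\delta},\qquad\text{so that}\qquad r\tau^m=r^{-c_0}.$$

Set $N=\lceil\log(1/\sigma)\rceil$, $A=(m+4)\gamma+2$, $J=2\lceil(A+3)/c_0\rceil$ and $M=J+2$. A filter $a=(a_l)$ has response $\hat a(\omega)=\sum_la_le^{il\omega}$.

*Predictor.* Lemma 1 provides a real polynomial $g$ with $g(0)=1$, such that $|g(e^{i\omega})|<e^{R+\delta}$ everywhere and $|g(e^{i\omega})|<e^{R-1+\delta}$ on $\Omega$. Let $h$ be the coefficient sequence of $g^N$. Note that $h_0=1$.

*Check filter.* Let $\Omega_\Delta$ be the $\Delta$-neighborhood of $\Omega$, where $\Delta$ is a small constant fixed in Lemma 4. Take $q=\Theta(L)$ with $q\ge\deg g^N$ and $\cos^q(\Delta/4)\le\sigma^2$, and put $p=q^3$. Let $\hat\varphi$ be the indicator of the complement of $\Omega_\Delta$, convolved with the probability density proportional to $\cos^{2q}(\omega/2)$. Then $\varphi$ is real, even and supported on $[-q,q]$. Also $0\le\hat\varphi\le1$ and $\varphi_0\ge c$.

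*Missing values.* For $E\subset[-q,q]\setminus\{0\}$ define

$$a^E_l=a_l\prod_{j\in E}(1-l/j).$$

This filter vanishes on $E$ and has $a_0^E=a_0$.

A *pool* consists of the rows of $\mathbf Y$ in a set of consecutive blocks. A *seed* is an ordered list of $q$ distinct rows from one block.

> **Algorithm 1** Track(seed, pool, $t_{\max}$)
>
> 1. For $t\le q$, record the $t$-th seed row as $y(t)$, and let $\mathcal C_t$ contain this row alone.
> 2. For $t=q+1,\dots,t_{\max}$:
>    - Let $E=\{l\in[1,q]:\text{time }t-l\text{ is blank}\}$. Reject if $|E|>J$.
>    - Let $\mathcal C_t$ be the set of pool rows within distance $\tau$ of $z_t=-\sum_{l\ge1}h_l^E\,y(t-l)$.
>    - Reject if $\mathcal C_t$ is empty. If it has one element, record it as $y(t)$. Otherwise leave time $t$ blank.
> 3. By bipartite matching, choose distinct rows $y'(t)\in\mathcal C_t$ for $t\le p$, all from the block of the seed. Reject if this is impossible, or if $\|\sum_l\varphi_l\,y'(t+l)\|>L\tau$ for some $q<t\le p-q$. Otherwise the seed *passes*.
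> 4. For $p+q<t\le t_{\max}-q$, output $\hat y(t)=y(t)$ if time $t$ is recorded. If it is blank, output $\hat y(t)=-\varphi_0^{-1}\sum_{l\ne0}\varphi_l^E\,y(t+l)$, where $E=\{l:0<|l|\le q,\ t+l\text{ is blank}\}$.

### B. Initialization for the r-local model

Suppose $s\ge3$, and number the blocks modulo $s$. For each block $a$, use the pool of blocks within distance $M+2$ of $a$, with $t_{\max}=Mr$. Try all seeds from block $a-2$.

Keep the first passing seed that records, at two consecutive times after $p$, a row from some block $a'$ followed by a row from block $a'+1$. Align these two times with the boundary between those blocks. This gives every time a position. Copy the output at the positions of block $a$ into $\widehat{\mathbf Y}$. Any row of $\widehat{\mathbf Y}$ left undefined, or of norm above $3L$, is set to zero.

If $s=1$, use all rows as the pool and take $t_{\max}=2n$. Let $\widehat{\mathbf Y}$ consist of the first $n$ outputs of the first passing seed.

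### C. Initialization for the k-sparse model

Here $r=n$, $\Omega=[-\pi R,\pi R]$, and $n-k\ge\theta n$ for a constant $\theta>R$. We proceed as for $s=1$, but try only polynomially many seeds.

Fix $R<R_1<R_2<\theta$ and a large integer constant $\ell$. Let $N_1$ be the least multiple of $\ell$ exceeding both $q$ and $eN/(\pi(R_1-R))$. Cut the positions into consecutive windows $I$ of length $3N_1$, ignoring any remainder. For every window and every $S\subset I$, use linear programming to find, if possible, an $\mathbf X'$ such that, entrywise,

$$|\mathbf B\mathbf X'|\le L,\qquad |\mathbf B\mathbf X'-\mathbf Y|\le\sigma L\ \text{ on the rows in }S. \tag{5}$$

For each of the first $q$ positions $t$ in the middle third of $I$, list the rows of $\mathbf Y$ within $\tau$ of row $t$ of $\mathbf B\mathbf X'$. If at most $J$ lists have several elements, try all seeds formed from these lists.

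After tracking, choose among the $2n$ shifts and reversals the one under which the most recorded rows are unmoved.

## III. INITIALIZATION ANALYSIS

### A. r-local model

Let $\mathbf X^*$ be regular. Let $T$ be the set of positions of a pool, so $|T|\le Cr$. Unless stated otherwise, sets $E$ have at most $J$ elements.

**Lemma 1.** *(a) Let $\Lambda$ be a symmetric finite union of closed arcs of total length $2\pi\lambda$, and let $\delta>0$. There is a real polynomial $g$ with $g(0)=1$ such that $|g(e^{i\omega})|<e^{\lambda+\delta}$ everywhere and $|g(e^{i\omega})|<e^{\lambda-1+\delta}$ on $\Lambda$.*

*(b) We have $\|h^E\|_1\sigma L\le\tau/2$, $\|\varphi\|_1\le\sqrt{2q+1}$ and $\|\varphi^E\|_1\le L^C$.*

*(c) With probability at least $1-r^{-A-1}$, for all $t\in T$, $\epsilon=\pm1$ and $E$,*

$$\|f_t\|\le L,\quad\|w_t\|\le\sigma L,\quad\Big\|\sum_lh^E_lf_{t-\epsilon l}\Big\|\le\frac\tau2,\quad\Big\|\sum_l\varphi^E_lf_{t+\epsilon l}\Big\|\le\sigma. \tag{6}$$

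*Proof of Lemma 1.* (a) Choose an even trigonometric polynomial $\chi\ge\mathbb 1_\Lambda$ with mean $\bar\chi<\lambda+\delta/2$. Write $\bar\chi-\chi(\omega)=\operatorname{Re}U(e^{i\omega})$, where $U$ is a real polynomial with $U(0)=0$. A sufficiently long Taylor polynomial of $e^U$ has the required properties.

(b) Multiplying $a_l$ by $l$ differentiates the response. So the response of $a^E$ is a combination, with bounded coefficients, of the derivatives of $\hat a$ of order at most $J$.

A derivative of $g(e^{i\omega})^N$ of order $j\le J+1$ is a sum of $N^j$ products, each with at least $N-j$ undifferentiated factors. Thus the response of $h^E$ is at most $L^C\sigma^{-R-\delta}$ everywhere. On a fixed neighborhood $\Omega'\subset\Omega_{\Delta/2}$ of $\Omega$, this response and its derivative are at most $L^C\sigma^{1-R-\delta}$. Similarly, the choice of $q$ makes the response of $\varphi^E$ and its derivative at most $L^C\sigma^2$ on $\Omega'$.

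The claims follow because the filters have at most $2q+1$ coefficients and $\|\varphi\|_2\le1$.

(c) For a real filter $a$ we have $\|\sum_la_lb_{t\pm l}\|\le\sup_\Omega|\hat a|$. The centered part of the filtered signal therefore exceeds $L\sup_\Omega|\hat a|$ with probability at most $Ce^{-cL^2}$.

The mean is bandlimited, so we may first multiply $\hat a$ by a fixed smooth function that equals $1$ on $\Omega$ and is supported in $\Omega'$. The resulting filter has $\ell_1$ norm at most $C\sup_{\Omega'}(|\hat a|+|\hat a'|)$, which bounds the filtered mean up to a constant.

Insert the response bounds from (b) and take a union bound over at most $rL^C$ choices. The first two inequalities in (6) are sub-Gaussian tail bounds. ∎

**Lemma 2.** *Let $S\subset\mathbb Z_n$ and $t\notin S$, and let $D$ be the distance from $b_t$ to $\operatorname{span}\{b_j:j\in S\}$. If $|S|\le J$, then $D\ge c$. If $|S|\le p$ and every point of $S$ is farther than $p^2$ from $t$, then $D\ge c/\sqrt p$.*

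*Proof of Lemma 2.* Take $t=0$, and let $\nu=J$ or $\nu=p$ respectively. Put $n_1=\lfloor c_1n/(\nu+1)\rfloor$ for a small constant $c_1$, and consider the Fejér kernel

$$F(x)=\Big(\frac{\sin(\pi n_1x/n)}{n_1\sin(\pi x/n)}\Big)^2,\qquad x\in\mathbb Z_n.$$

It satisfies $0\le F\le F(0)=1$, $\sum_xF(x)=n/n_1$ and $F(x)\le C\nu^2/|x|^2$. Let $\omega_0$ be a grid frequency nearest the center of an arc of $\Omega$. The function

$$u(x)=e^{i\omega_0x}F(x)\prod_{j\in S}(1-F(x-j))$$

vanishes on $S$, and its spectrum lies within $2\pi c_1$ of $\omega_0$. So $u=\mathbf B\xi$ for a complex vector $\xi$ with $\|\xi\|\le\|u\|\le C\sqrt\nu$. It follows that $D\ge|u(0)|/\|\xi\|$.

In the first case $F\le1-c$ away from $0$, so $|u(0)|\ge c^J$. In the second case $|u(0)|\ge1-Cp^3/p^4\ge1/2$. ∎

Call $t\in T$ *crowded* if $\|f_t-f_{t'}\|\le3\tau$ for some other $t'\in T$.

**Lemma 3.** *A given position is crowded with probability at most $Cr^{-c_0}$. A given $S\subset T$ with $|S|\le2q+1$ contains more than $J$ crowded positions with probability at most $r^{-A-2}$.*

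*Proof of Lemma 3.* The first claim follows from Lemma 2, the small-ball bound (15) in the Appendix, and a union bound over $t'$.

For the second, join each crowded position of $S$ to one of its partners. The resulting graph has more than $J$ vertices and none is isolated. It therefore contains a forest with $J/2$ edges, each meeting $S$.

Order these edges so that each has an endpoint absent from the earlier ones. By Lemma 2, each vector $b_t-b_{t'}$ is then at distance at least $c$ from the span of its predecessors. By (15), the total probability is at most $(C|S||T|\tau^m)^{J/2}\le(CLr^{-c_0})^{J/2}\le r^{-A-2}$. ∎

A sequence of positions $\pi$ has a *break* at $t$ if $\pi(t+1)-\pi(t)\ne\pm1$. A stretch of an injective sequence without breaks has the form $t\mapsto t_0\pm t$, and we call it a *run*. The next lemma shows that the check filter detects every break, however the nearby samples are arranged.

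**Lemma 4.** *If $\Delta$ is small enough, every injective $\pi:[-q,q]\to\mathbb Z_n$ with a break at $0$ satisfies $\|\sum_l\varphi_lb_{\pi(l)}\|\ge c$.*

*Proof of Lemma 4.* Let $\psi$ be the filter with response $1-\hat\varphi$. Since $0\le\hat\psi\le1$,

$$\|\psi\|_2^2\le\psi_0=R+O(\Delta),\qquad\psi_1=RK(1)+O(\Delta)+o(1).$$

Let $\iota$ move coordinate $l$ of a filter to coordinate $\pi(l)$ of $\mathbb R^n$. This is an isometry because $\pi$ is injective.

Let $\mathbf e$ be the unit vector at $\pi(0)$, and put $\eta=\|\Pi\iota\varphi\|$. We have $\iota\psi=\mathbf e-\iota\varphi$ and $\|\Pi\mathbf e\|^2=d/n$. Hence $\|\Pi\iota\psi\|^2\ge d/n-2\eta$, and by Pythagoras' theorem

$$\|\iota\psi-\Pi\mathbf e\|^2=\eta^2+\|\psi\|_2^2-\|\Pi\iota\psi\|^2\le\eta^2+2\eta+O(\Delta)+o(1).$$

On the other hand, coordinate $\pi(1)$ of $\iota\psi-\Pi\mathbf e$ equals

$$R\big(K(1)-K_n(\pi(1)-\pi(0))\big)+O(\Delta)+o(1).$$

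By (3) this is bounded away from zero. So $\eta\ge c$ once $\Delta$ is small. Finally, $\eta=\sqrt{d/n}\,\|\sum_l\varphi_lb_{\pi(l)}\|$. ∎

Call an injective $\pi:\{1,\dots,p\}\to T$ *admissible* if

$$\min_{E\subset[1,q],\,|E|\le J}\Big\|\sum_lh_l^Ef_{\pi(t-l)}\Big\|\le2\tau\qquad(q<t\le p), \tag{7}$$

$$\Big\|\sum_l\varphi_lf_{\pi(t+l)}\Big\|\le2L\tau\qquad(q<t\le p-q). \tag{8}$$

**Lemma 5.** *With probability at least $1-r^{-q}$, every admissible sequence contains a run of length $q$.*

*Proof of Lemma 5.* Fix an injective $\pi$. Call a time $t$ *fresh* if $\pi(t)$ is farther than $p^2$ from all earlier values. Let $\nu$ count the fresh times in $(q,p]$, and let $\beta$ count the breaks in $(q,p-q]$. The sequence consists of at most $\beta+2q+1$ runs, and every fresh time starts a run. We consider $\beta\ge q$, so $\nu\le4\beta$.

*Counting.* A run is specified by its starting time, its direction and its starting position. The position has at most $|T|$ choices if the time is fresh, and at most $3p^3$ otherwise. There are at most $\nu+q$ fresh times. The number of sequences with given $(\beta,\nu)$ is therefore at most

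$$L^{C\beta}r^{\nu+q}. \tag{9}$$

*Probability of (7).* Fix the sets $E$ at the $\nu$ fresh times, in at most $L^{C\nu}$ ways. At such a time $t$, the vector $\sum_lh_l^Eb_{\pi(t-l)}$ is $b_{\pi(t)}$ plus a combination of earlier rows. The corresponding vectors for earlier fresh times are also combinations of earlier rows. Lemma 2 and (15) give

$$\Pr[(7)]\le L^{C\beta}\tau^{m\nu}=L^{C\beta}r^{-(1+c_0)\nu}.$$

*Probability of (8).* Let $\Phi$ be the matrix whose rows are $\sum_l\varphi_lb_{\pi(t+l)}$, with $t$ ranging over the $\beta$ breaks. It is a submatrix of the convolution by $\varphi$, multiplied by a matrix of distinct rows of $\mathbf B$. Hence $\|\Phi\|\le\sqrt{n/d}$. Lemma 4 gives $\|\Phi\|_F^2\ge c\beta$. So $\Phi$ has $j\ge c\beta$ singular values that are at least $c$.

Under (8), the projection of the first column of $\mathbf X^*$ onto the corresponding right singular vectors has norm at most $CL\tau\sqrt j$. This projection has density at most $C^j$, by the Appendix. A ball of radius $x\sqrt j$ in $\mathbb R^j$ has volume at most $(Cx)^j$. Thus

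$$\Pr[(8)]\le(CL\tau)^j\le r^{-c\beta}.$$

*Union bound.* Take the geometric mean of the two bounds, with weights $1/(1+c_0)$ and $c_0/(1+c_0)$. This shows that $\pi$ is admissible with probability at most $L^{C\beta}r^{-\nu-c\beta}$. The factor $r^{-\nu}$ cancels $r^\nu$ in (9).

Summing over $\nu\le p$ and $\beta\ge C_1q$ gives at most $r^{-q}$ when $C_1$ is large. Outside this event, every admissible sequence consists of $O(q)$ runs. Their lengths add up to $q^3$, so one has length at least $q$. ∎

Call the pool *good* if (6) holds, the conclusion of Lemma 5 holds, and every $2q+1$ consecutive positions in $T$ include at most $J$ crowded ones. A pool fails to be good with probability at most $Cr^{-A-1}$. This event does not involve $\mathbf P^*$.

**Lemma 6.** *Suppose the pool is good and contains all positions within $t_{\max}$ of the block of the seed.*

*(a) A seed $(v_{j+1},\dots,v_{j+q})$ passes whenever $j+1,\dots,j+p$ lie in that block.*

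*(b) For every passing seed there is a run $u(t)=t_0+\epsilon t$ that visits the block of the seed at some time in $[1,p]$ and has the following property. Each time $t>p$ either records the row $v_{u(t)}$, or is blank and has $u(t)$ crowded. At blank output times, $\|\hat y(t)-v_{u(t)}\|\le L^C\sigma$.*

*Proof of Lemma 6.* Suppose that the $q$ times before $t$ follow a run $u$, except for at most $J$ blanks. By Lemma 1,

$$\|v_{u(t)}-z_t\|=\Big\|\sum_{l\ge0}h^E_lv_{u(t-l)}\Big\|\le\tau.$$

So $v_{u(t)}\in\mathcal C_t$. If $\mathcal C_t$ has another element, then $u(t)$ is crowded, because $2\tau+2\sigma L\le3\tau$. By induction, the algorithm follows the run until it ends or rejects.

(a) The induction starts at $t=q+1$. Blanks occur only at crowded positions, so Step 2 never rejects. The true rows are a valid choice in Step 3, and any other choice is within $2\tau$ of them. The check is therefore at most $\sigma+\|\varphi\|_1(2\tau+\sigma L)\le L\tau$.

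(b) Let $\pi(t)$ be the true position of $y'(t)$. At recorded times $y'=y$, and $h^E$ vanishes at the blanks. Hence $\sum_lh^E_ly'(t-l)=y'(t)-z_t$, which has norm at most $\tau$. Removing the noise from this bound and from the check in Step 3 shows that $\pi$ is admissible.

So $\pi$ contains a run of length $q$, and the induction starts there. At a blank output time, $|E|\le J$ and

$$v_{u(t)}-\hat y(t)=\varphi_0^{-1}\sum_l\varphi_l^Ev_{u(t+l)}.$$

Lemma 1 bounds the right side by $L^C\sigma$. ∎

**Theorem 1.** *Let the band satisfy (2), let $\mathbf X^*$ be regular, and let $\sigma=r^{-\gamma}$ with $m\gamma(1-R)>1$. There is $c>0$ such that the following holds for all large $r$ and all $n=rs$ with $s\ge3$. With probability at least $1-r^{-c}$ over $(\mathbf X^*,\mathbf W)$, simultaneously for every $r$-local $\mathbf P^*$, the estimates (4) satisfy*

$$d_H(\widehat{\mathbf P},\mathbf P^*)\le nr^{-c},\qquad\|\widehat{\mathbf X}-\mathbf X_{\rm or}\|_F\le r^{-c}\sigma\sqrt d. \tag{10}$$

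*They are computed with $n\,r^{O(\log r)}$ arithmetic operations and one multiplication by $\mathbf B^{\mathsf T}$. If also $nr\sigma^m\le r^{-\varepsilon}$ for a fixed $\varepsilon>0$, then $\widehat{\mathbf P}=\mathbf P^*$ with probability tending to one as $r\to\infty$.*

*For $s=1$ the same statements hold with $(\mathbf P^*,\mathbf V)$ replaced by $(\mathbf P^*\mathbf Q^{\mathsf T},\mathbf Q\mathbf V)$, where $\mathbf Q$ is the matrix of some map $t\mapsto t_0\pm t$.*

*Proof of Theorem 1.* Let $s\ge M$. Consider the first $M-1=J+1$ block boundaries after the start of block $a-2$. Call block $a$ good if its pool is good and at least one of these boundaries has two uncrowded neighboring positions. By Lemma 3, a block is bad with probability at most $r^{-A}$.

If $3\le s<M$, all pools equal $\mathbb Z_n$. We discard the event that some position next to a boundary is crowded, which has probability at most $Cr^{-c_0}$. We then call every block good if the pool is good.

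For a good block $a$, the first $q$ samples of block $a-2$ form a passing seed that records both sides of a boundary. So some seed is kept. By Lemma 6(b), the kept seed follows a run. Since $s\ge3$, the recorded crossing shows that the run moves forward and determines its offset.

This run visits block $a-2$ by time $p$. It therefore traverses block $a$ during the times $(r,3r+p]$, all of which are output times. Consequently, on a good block, $\widehat{\mathbf Y}$ equals $\mathbf V$ except at crowded positions, where the error is at most $L^C\sigma$.

Let $Z$ count the positions that are crowded in the pool used for their own block. For every $\mathbf P^*$,

$$\|\widehat{\mathbf Y}-\mathbf V\|_F^2\le ZL^C\sigma^2+\sum_{t\text{ in a bad block}}(\|v_t\|+3L)^2.$$

The right side does not depend on $\mathbf P^*$. We have $\mathbb EZ\le Cnr^{-c_0}$. By the Cauchy–Schwarz inequality, the sum has expectation at most $CnL^2r^{-A/2}\le CnL^2\sigma^2/r$. Markov's inequality gives, with probability at least $1-r^{-c}$,

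$$Z\le nr^{-c},\qquad\|\widehat{\mathbf Y}-\mathbf V\|_F\le r^{-c}\sigma\sqrt n.$$

Since $\mathbf P^*$ is feasible in (4), we have $\|\widehat{\mathbf P}^{\mathsf T}\mathbf Y-\mathbf V\|_F\le2\|\widehat{\mathbf Y}-\mathbf V\|_F$. Multiplying by $\|\mathbf B^\dagger\|=\sqrt{d/n}$ bounds the signal error. A wrong row at an uncrowded position contributes at least $(3\tau-2\sigma L)^2\ge\sigma^2$ to $\|\widehat{\mathbf P}^{\mathsf T}\mathbf Y-\mathbf V\|_F^2$. This bounds $d_H$, and (10) follows after decreasing $c$.

Now suppose $nr\sigma^m\le r^{-\varepsilon}$. Then $n\le r^{m\gamma}$, so all blocks are good with probability $1-o(1)$. By Lemma 2 and (15), the probability that two vectors $f_t$ in a common block lie within $\sigma r^{\varepsilon/(2m)}$ of each other is at most $Cr^{-\varepsilon/2}$. Otherwise $v_t$ is the unique row of its block nearest to row $t$ of $\widehat{\mathbf Y}$, so $\widehat{\mathbf P}=\mathbf P^*$.

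For $s=1$, Lemma 6 applies to the single pool and the run $u$ defines $\mathbf Q$. The remaining argument is the same.

Finally, each block involves at most $r^q$ seeds and one assignment problem. Each of these takes $r^{O(1)}$ operations. ∎

*Remark.* The ambiguity for $s=1$ is inherent, because shifts and reversals preserve the band. If $q=O(\log n)$ consecutive samples carry labels, they supply the seed. The ambiguity then disappears and the time is polynomial.

Some assumption on the signal is also necessary. For a low-pass band and $r\ge2/R$, all integer shifts of a sinusoid of period $r$ produce the same unordered blocks.

### B. k-sparse model

**Theorem 2.** *Let $\Omega=[-\pi R,\pi R]$, let $\mathbf X^*$ be regular, and let $\sigma=n^{-\gamma}$ with $m\gamma(1-R)>1$. Let $\mathbf P^*$ be uniform among $k$-sparse permutations, where $n-k\ge\theta n$ for a fixed $\theta>R$. The algorithm of Section II-C, followed by (4), runs in polynomial time. With probability $1-o(1)$ it satisfies (10) with $r=n$ and no shift or reversal. If also $m\gamma>2$, then $\widehat{\mathbf P}=\mathbf P^*$ with probability $1-o(1)$.*

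*Proof of Theorem 2.* For large $n$ a window has length at most $C_2L$, where $C_2$ does not depend on $\ell$. There are polynomially many pairs $(I,S)$, and each yields at most $n^J$ seeds. So the time is polynomial.

Assume the pool $\mathbb Z_n$ is good. By Lemma 6 and the proof of Theorem 1, it suffices to show that a true seed is tried and that the final alignment is correct.

*A dense window exists.* Call a window dense if each of its consecutive pieces of length $\ell$ has at least $R_2\ell$ unmoved positions. The unmoved set can be coupled, with probability $1-o(1)$, to contain a set that includes each position independently with probability $(\theta+R_2)/2$. For that set, the windows are dense independently, each with probability at least

$$(1-e^{-c\ell})^{C_2L/\ell}\ge n^{-1/2}$$

when $\ell$ is large. Hence some window $I$ is dense with probability $1-o(1)$.

*It yields a true seed.* Let $S$ be the unmoved positions of $I$. By (6), $\mathbf X^*$ satisfies (5), so some $\mathbf X'$ is found. Regard a column of $\mathbf B(\mathbf X'-\mathbf X^*)$ as a trigonometric polynomial $D(x)$ on $\mathbb R$ with frequencies in $[-\pi R,\pi R]$. Then $|D|\le2L$ on $\mathbb Z$ and $|D|\le2\sigma L$ on $S$.

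For $t$ in the middle third of $I$, put

$$u(x)=D(x)\Big(\frac{\sin\omega_1(x-t)}{\omega_1(x-t)}\Big)^N,\qquad\omega_1=\frac{\pi(R_1-R)}N.$$

This function is bounded on $\mathbb R$ and has exponential type at most $\pi R_1$. At integers outside $I$, the second factor has modulus at most $e^{-N}\le\sigma$. Thus $|u|\le2\sigma L$ on $S\cup(\mathbb Z\setminus I)$. The sampling inequality (16) gives $|D(t)|=|u(t)|\le C\sigma L$.

Each of the $q$ lists therefore contains the true row. A list has several elements only at a crowded position, and there are at most $J$ of these. So the true seed is tried.

*The alignment is correct.* Under the correct alignment, at least $\theta n-Z$ recorded rows are unmoved. Under any other, the count is at most the number of positions where $\mathbf P^*$ agrees with a nonidentity map $t\mapsto t_0\pm t$.

Such a map has at most two fixed points. On the moved set, $\mathbf P^*$ is a uniform derangement, which agrees with a given injection in $j$ or more places with probability at most $3/j!$. Take $j=\lceil\log n\rceil$ and a union bound over the $2n$ maps. With probability $1-o(1)$, every wrong alignment has count $O(\log n)$. ∎

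## IV. INACHIEVABILITY

We allow the estimator a discrete hint $G$ of entropy $o(n)$, which may depend on all the unknowns. The hint can name the best shift and reversal, or the labels of $o(n/\log n)$ samples. The result therefore does not rest on symmetry.

**Theorem 3.** *Let $\mathbf X^*$ have independent $\mathcal N(0,1)$ entries, and let $\mathbf P^*$ be an independent uniform $r$-local permutation with any number $s\ge1$ of blocks. Let $\sigma=r^{-\gamma}$ with $0<m\gamma(1-R)<1$. As $r\to\infty$, all estimators based on $(\mathbf Y,G)$ satisfy*

$$\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\ge(1-o(1))\,\mathbb E\|\mathbf X^*\|_F^2,\qquad\mathbb E\,d_H(\widehat{\mathbf P},\mathbf P^*)\ge(1-o(1))\,n.$$

The proof computes the conditional entropy of $\mathbf P^*$ to within $o(n)$. A nontrivial estimator would improve the prediction of each sample from its predecessors, and so would push this entropy too low.

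*Proof of Theorem 3.* Each column of $\mathbf V$ has covariance $\Sigma=(n/d)\Pi+\sigma^2\mathbf I$.

*Step 1: a lower bound on the entropy.* The differential entropy of $\mathbf Y$ is at most $\frac{nm}2\log(2\pi e(1+\sigma^2))$. Given $\mathbf P^*$, it equals $\frac m2\log\det(2\pi e\Sigma)$. Since $H(\mathbf P^*)=s\log r!\ge n(L-1)$,

$$H(\mathbf P^*\mid\mathbf Y,G)\ge n\Big(L-1-\frac m2\log2\pi e\Big)+\frac m2\log\det(2\pi e\Sigma)-o(n). \tag{11}$$

*Step 2: revealing the rows in order.* Fix $\kappa$ with $\gamma(1-R)<\kappa<1/m$. Partition $\mathbb R^m$ into cubes of side $\rho=r^{-\kappa}$. Let $i_t$ be the index of the row of $\mathbf Y$ that carries $v_t$. Let $H_t$ be the entropy of the cube containing $v_t$, conditional on $\mathcal F_t=(\mathbf Y,G,i_1,\dots,i_{t-1})$.

Let $U_t$ count the positions $j\ge t$ in the block of $t$ for which $v_j$ lies in this cube. Given $\mathcal F_t$ and the cube, there are $U_t$ possible values of $i_t$. Hence

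$$H(\mathbf P^*\mid\mathbf Y,G)\le\sum_t\big(H_t+\mathbb E\log U_t\big).$$

Write $r\rho^m=r^{2\mu}$, where $\mu>0$, and let $\mathsf n$ be the standard Gaussian density on $\mathbb R^m$. If $|j-t|>r^\mu$, the correlation between $v_j$ and $v_t$ is $O(r^{-\mu})$. When $\|v_t\|\le L$, the conditional density of $v_j$ on the cube of $v_t$ is therefore $(1+o(1))\mathsf n(v_t)$, uniformly.

Let $n_t$ be the number of later positions in the block of $t$. For every fixed $\zeta>0$, on the event $\|v_t\|\le L$,

$$\mathbb E[U_t\mid v_t]\le3r^\mu+(1+o(1))\,n_t\rho^m\mathsf n(v_t)\le r\rho^m\Big(\frac{n_t}r\mathsf n(v_t)+\zeta\Big).$$

The complementary event has probability at most $Ce^{-cL^2}$ and contributes $o(1)$, since $U_t\le r$. Apply Jensen's inequality and average over $t$. With $\xi$ standard Gaussian in $\mathbb R^m$,

$$\frac1n\sum_t\mathbb E\log U_t\le\log(r\rho^m)+\int_0^1\mathbb E\log\big(x\,\mathsf n(\xi)+\zeta\big)dx+o(1).$$

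As $\zeta\downarrow0$, the integral decreases to $-1-\frac m2\log2\pi e$. Comparison with (11) gives

$$\sum_tH_t\ge\frac m2\log\det(2\pi e\Sigma/\rho^2)-o(n). \tag{12}$$

*Step 3: prediction bounds $H_t$.* Suppose $z$ is a function of $\mathcal F_t$ with $\mathbb E\|v_t-z\|^2\le ma^2$. A uniform point in the cube of $v_t$ has conditional differential entropy $H_t+m\log\rho$. Its mean squared distance from $z$ is at most $m(a+\rho)^2$. Since the Gaussian law maximizes entropy,

$$H_t\le\frac m2\log2\pi e+m\log(1+a/\rho). \tag{13}$$

For a positive definite $\mathbf S$, define the Cholesky pivots

$$a_t(\mathbf S)^2=\min\{\alpha^{\mathsf T}\mathbf S\alpha:\ \alpha_t=1,\ \alpha_j=0\text{ for }j>t\}.$$

They satisfy $\prod_ta_t(\mathbf S)^2=\det\mathbf S$. We claim that

$$a_t(\Sigma)\ge r^c\rho\quad\text{for }t\le n-CL,\qquad a_t(\Sigma)\ge\sigma\quad\text{for all }t. \tag{14}$$

The second bound is immediate. For the first, apply Lemma 1(a) to the closure of the complement of $\Omega$, with a small $\delta'>0$. Form $u\in\mathbb R^n$ by placing the coefficients of the $\lceil\log(1/\sigma)\rceil$-th power of that polynomial at positions $t,t+1,\dots$.

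Then $|\hat u|\le C\sigma^{-(1-R)-\delta'}$ on $\Omega$, and $|\hat u|\le C\sigma^{R-\delta'}$ elsewhere. So $u^{\mathsf T}\Sigma^{-1}u\le C\sigma^{-2(1-R+\delta')}$. Every feasible $\alpha$ has $\langle\alpha,u\rangle=1$, and the Cauchy–Schwarz inequality gives $a_t(\Sigma)\ge c\sigma^{1-R+\delta'}$. Choosing $\gamma(1-R+\delta')<\kappa$ proves (14).

*Step 4: the signal.* Write $\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2=\eta^2dm$, and assume $\eta\le1$. For fixed $\zeta>0$ put

$$\mathbf S=\frac1m\mathbb E(\mathbf V-\mathbf B\widehat{\mathbf X})(\mathbf V-\mathbf B\widehat{\mathbf X})^{\mathsf T}+\zeta\Sigma.$$

Let $\alpha$ attain $a_t(\mathbf S)$. Then $\sum_j\alpha_j(v_j-\widehat{\mathbf X}^{\mathsf T}b_j)$ has the form $v_t-z$, with $z$ a function of $\mathcal F_t$. So (13) holds with $a=a_t(\mathbf S)$.

Since $a_t(\mathbf S)\ge\sqrt\zeta\,a_t(\Sigma)$, (14) gives $\sum_t\log(1+\rho/a_t(\mathbf S))=o(n)$. Together, (12) and (13) now yield $\det\mathbf S\ge e^{-o(n)}\det\Sigma$.

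On the other hand, $(\mathbf I-\Pi)\mathbf B=0$, so

$$\operatorname{tr}((\mathbf I-\Pi)\mathbf S)=(1+\zeta)\sigma^2(n-d),\qquad\operatorname{tr}(\Pi\mathbf S)\le n(\eta^2+\zeta+o(1)).$$

Apply Hadamard's inequality in an eigenbasis of $\Pi$, and then the arithmetic-geometric mean inequality on each eigenspace. Using $\det\Sigma\ge(n/d)^d\sigma^{2(n-d)}$, we obtain

$$\frac{\det\mathbf S}{\det\Sigma}\le(\eta^2+\zeta+o(1))^d(1+\zeta)^{n-d}.$$

Hence $\liminf\,(\eta^2+\zeta)^R(1+\zeta)^{1-R}\ge1$. Letting $\zeta\downarrow0$ gives $\eta\to1$.

*Step 5: the permutation.* Let $p_t$ be the probability that $\widehat{\mathbf P}$ identifies $i_t$, and let $a_t=a_t(\Sigma)$. The past samples predict $v_t$ with mean squared error $ma_t^2$.

Reveal whether the guess of $i_t$ is correct, at an entropy cost of at most $\log2$. If it is correct, the cube of $v_t$ is known. If not, the conditional prediction error is at most $ma_t^2/(1-p_t)$. The argument for (13) then gives

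$$H_t\le C+(1-p_t)\,m\log(1+a_t/\rho).$$

By (12) and (14), $\sum_tH_t\ge m\sum_t\log(1+a_t/\rho)-o(n)$. Therefore $\sum_tp_t\log(1+a_t/\rho)\le Cn$. Using (14) again, $\sum_tp_t\le Cn/L+CL=o(n)$. ∎

*Remark.* Inequality (11), with $\Sigma=\mathbf B\mathbf B^{\mathsf T}+\sigma^2\mathbf I$, holds for every matrix with unit rows. If $d/n\to R$ and the least singular value is bounded below, it gives

$$H(\mathbf P^*\mid\mathbf Y)\ge\big(1-m\gamma(1-R)-o(1)\big)nL.$$

By Fano's inequality at each position, every estimator then misplaces an expected fraction of at least $1-m\gamma(1-R)-o(1)$ of the rows. For Gaussian signals, the Fourier matrix thus has the best noise exponent for almost exact recovery among all such matrices.

## V. CONCLUSION

For Gaussian bandlimited signals at any fixed rate above Nyquist, $r$-local unlabeled sensing passes from no recovery to oracle accuracy at $m\gamma(1-R)=1$. Linear prediction supplies an initialization from which one step of alternating minimization attains this threshold, even though the collapsed system holds a vanishing fraction of the signal. Two questions remain open: i) whether the seed search can be done in polynomial time for unrestricted permutations, and ii) what the sharp noise threshold is for the $k$-sparse model.

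## VI. APPENDIX

**Densities of projections ([17], Theorem 1.1).** *Let $x\in\mathbb R^d$ have independent coordinates with densities at most $C_0$. Its orthogonal projection onto any $j$-dimensional subspace has density at most $(CC_0)^j$, where $C$ is absolute.*

Suppose each of $\xi_1,\dots,\xi_j\in\mathbb R^d$ is at distance at least $D$ from the span of its predecessors. Their Gram determinant is then at least $D^{2j}$. Applying the theorem to each column of a regular $\mathbf X^*$ gives

$$\Pr\big[\|\mathbf X^{*\mathsf T}\xi_i\|\le x\text{ for all }i\le j\big]\le(Cx/D)^{mj}. \tag{15}$$

**Sampling inequality.** *Let $R_1<R_2$ and $\ell\ge1$. Suppose $S\subset\mathbb Z$ has at least $R_2\ell$ points in every interval $(i\ell,(i+1)\ell]$, $i\in\mathbb Z$. Every entire function $u$ of exponential type at most $\pi R_1$ that is bounded on $\mathbb R$ satisfies*

$$\sup_{\mathbb R}|u|\le C(R_1,R_2,\ell)\sup_S|u|. \tag{16}$$

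This is classical [18], [19]. We recall why the constant is uniform in $S$. Suppose it is not. Normalize a sequence of counterexamples so that $\sup_{\mathbb R}|u|=1$, and translate each by a multiple of $\ell$ so that $|u|\ge1/2$ somewhere in $[0,\ell]$.

The bound $|u(x+iy)|\le e^{\pi R_1|y|}$ lets us pass to a limit of both the functions and the sets. The limit function is nonzero, obeys the same bound, and vanishes on a set of the same kind. Jensen's formula bounds its integrated zero count at radius $x$ by $2R_1x+O(\log x)$. The zeros on the limit set contribute at least $2R_2x-O(\log x)$, a contradiction.
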